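# Ordering Pipelined Query Operators with Selectivities Above One: A Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to arrange $n$ query operators, with precedence constraints and independent selectivities, into a pipelined plan (a DAG) of least total cost. We allow $p$ of the operators to be *proliferative*, i.e., to have selectivity above one. Burge, Munagala, and Srivastava left this case open. We show that its approximability changes at $p=\Theta(\log n)$.

For input length $L$ and any fixed $\epsilon>0$, we give a randomized algorithm with expected ratio $O(8^p n^{1/4+\epsilon}\log^7L)$ and running time polynomial in $2^p$ and $L$. In contrast, under the Exponential Time Hypothesis, no polynomial-time algorithm achieves ratio $n^{1-\epsilon}$ once $p$ may grow faster than $\log n$. Assuming only $\mathrm P\ne\mathrm{NP}$, the same lower bound holds with $p\le n^\epsilon$. The hard instances use costs and selectivities of exponential range, written with polynomially many bits. A plan that minimizes the bottleneck cost is an $O(n)$-approximation, so for general queries its guarantee is essentially the best possible.

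## 1. INTRODUCTION

We consider queries whose operators are applied in a pipeline to a stream of data items, and in which some operators need the output of others. Each operator has a per-item *cost* and a *selectivity*, which is the average number of items it emits per item received. Burge, Munagala, and Srivastava [2] studied two objectives for such queries:

1. **Bottleneck Metric**: A plan is charged for its busiest operator. They showed that a greedy algorithm is optimal for arbitrary selectivities.
2. **Sum Metric**: A plan is charged for all its operators. They treated selectivities at most one, and ruled out ratio $n^\theta$ for some $\theta>0$ under a conjecture about densest $k$-subgraph. They left larger selectivities as future work.

Larger selectivities arise whenever a query contains a one-to-many lookup, such as a service that returns all credit cards of a customer. They change the structure of the problem. When every operator is a filter, evaluating a filter helps all later operators. But a filter that needs the output of a proliferative operator helps only those operators that accept the enlarged stream. Different operators therefore want different predecessors, and work invested in one branch of the plan may do nothing for another.

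In this paper, we show that the number $p$ of proliferative operators governs the difficulty of the sum metric. For inputs of length polynomial in $n$, and any fixed $\epsilon>0$, our results are as follows.

| Proliferative operators | Result | Reference |
|---|---|---|
| $p=o(\log n)$ | randomized $O(n^{1/4+\epsilon})$-approximation | Theorem 3.1 |
| $p\le\phi(n)\log n$, for any $\phi\to\infty$ | no ratio $n^{1-\epsilon}$ under ETH | Theorem 4.1(b) |
| $p\le n^\epsilon$ | no ratio $n^{1-\epsilon}$ unless $\mathrm P=\mathrm{NP}$ | Theorem 4.1(a) |
| arbitrary | $O(n)$-approximation | Lemma 2.3 |

The algorithm is a reduction to *minimum $k$-union*. There is also a reduction in the opposite direction, already for $p=0$ (Section 3.5). Thus $o(\log n)$ proliferative operators add little difficulty, while $\omega(\log n)$ of them make the problem essentially as hard as it can be.

Section 2 defines the problem. Section 3 gives the algorithm and its analysis. Section 4 proves the lower bounds and extends them to every finite $\ell_\kappa$ norm of the operator costs. Section 5 concludes.

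### 1.1 Related Work

Our model is that of [2, 16]. Kougka and Gounaris [12] optimize the sum metric for data flows that may contain proliferative tasks, and Deshpande and Hellerstein [6] study throughput when items may be routed along several plans. Szyfelbein and Dereniowski [17] treat covering problems with precedence constraints, with polynomial lower bounds that rest on a planted dense subgraph conjecture. For DAG plans with proliferative operators and general precedence constraints, we know of no earlier sublinear guarantee under the sum metric, and no earlier NP-hardness for a polynomial factor.

Our algorithm calls the minimum $k$-union algorithm of Chlamtáč, Dinitz, and Makarychev [4]. It chooses among its moves with probability inversely proportional to their cost, as in the Harmonic algorithm of Raghavan and Snir [14].

Our lower bounds are related to those for minimum monotone satisfying assignment [1, 5, 7, 8]. From that literature we take amplification by self-composition [1], and Marx's idea of testing a small set against every member of a hash family [13]. Dispersers were used in [18, 19] to obtain polynomial gaps for circuits that are only promised to compute monotone functions. Our tests must be of a much more restricted form, so that operators can simulate them. We build them from the expanders of Guruswami, Umans, and Vadhan [9] and from fingerprints modulo primes [11].

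## 2. PRELIMINARIES

A query consists of operators $\mathcal F=\{f_1,\dots,f_n\}$ and a strict partial order $\prec$. We write $M_i=\{f_j\mid f_j\prec f_i\}$ for the prerequisites of $f_i$. Operator $f_i$ has a rational cost $c_i\ge0$ and a rational selectivity $\sigma_i>0$. Numbers are written in binary, and $L\ge n$ is the input length. Let $\Pi=\{f_i\mid\sigma_i>1\}$ and $p=|\Pi|$. Logarithms are to base 2, and hidden constants may depend on $\epsilon$.

**Definition 2.1. (Closed Set).** *A set $S\subseteq\mathcal F$ is closed if $M_i\subseteq S$ for every $f_i\in S$.* □

Unions and intersections of closed sets are closed. Selectivities are independent, so a set $S$ has combined selectivity $R[S]=\prod_{f_i\in S}\sigma_i$.

### 2.1 Sum Cost Metric

Linear plans suffice when $p=0$. Otherwise it can pay to send items to several operators in parallel and join the results, so we use the general plans of [2, Section 2.1]. As in that model, only operator calls are charged.

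A *plan* is a DAG $\mathcal H$ on $\mathcal F$. Let $P_i(\mathcal H)$ be the set of operators with a directed path to $f_i$. The plan is *feasible* if $M_i\subseteq P_i(\mathcal H)$ for all $i$, in which case every $P_i(\mathcal H)$ is closed. Operator $f_i$ *incurs* the cost $c_iR[P_i(\mathcal H)]$.

**Definition 2.2. (Sum Cost Optimization with Arbitrary Selectivities).** *Given a query, find a feasible plan $\mathcal H$ minimizing*
$$\mathrm{cost}(\mathcal H)=\sum_{i=1}^n c_i\,R[P_i(\mathcal H)].$$
*We denote the minimum by* OPT. □

Rounding each selectivity down to a power of $1+1/n$ changes every incurred cost by a factor of at most 3, and does not increase $p$. For our algorithms we may therefore assume that
$$\sigma_i=(1+1/n)^{-w_i},\qquad w_i\in\mathbb Z,\qquad \sum_i|w_i|=O(nL).$$

**Lemma 2.3.** *A plan of cost $O(n)\cdot\mathrm{OPT}$ can be found in polynomial time.*

**Proof.** Algorithm *Greedy* [2, Theorem 3.6] minimizes the largest incurred cost in the rounded instance. This minimum is at most OPT, and there are $n$ operators. □

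## 3. ALGORITHM FOR FEW PROLIFERATIVE OPERATORS

In minimum $k$-union, we are given $m$ sets and must choose $k$ of them with the smallest union. For every fixed $\epsilon>0$, it has a polynomial-time $O(m^{1/4+\epsilon})$-approximation [4].

**Theorem 3.1.** *Suppose minimum $k$-union on at most $m$ sets has a polynomial-time $\alpha_0(m)$-approximation. For every fixed $\epsilon>0$, there is a randomized algorithm that runs in time polynomial in $2^p$ and $L$, and returns a plan of expected cost*
$$O\big(8^p\,\alpha_0(n)\,n^\epsilon\log^7L\big)\cdot\mathrm{OPT}.$$
*In particular, expected ratio $O(8^pn^{1/4+\epsilon}\log^7L)$ is achievable.*

We may assume $\mathrm{OPT}>0$. By Lemma 2.3, one of $O(\log n)$ guesses $B$ satisfies $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$. We try them all, discard runs that get stuck, and return the best plan found, including that of Lemma 2.3. From now on $B$ is a correct guess.

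### 3.1 Prices and Bundles

A *context* is a set $A\subseteq\Pi$ that contains all proliferative prerequisites of its members. Let $F_A$ be the set of non-proliferative operators whose proliferative prerequisites all lie in $A$. The *gain* of a set $S$ in context $A$ is the nonnegative integer
$$g_A(S)=\sum_{f_i\in S\cap F_A}w_i.$$

The *type* of $f_i$ is the context $a_i=M_i\cap\Pi$. For a type $a$ and a closed set $S$, let $\lambda_a(S)$ be the following quantity, rounded up to an integer power of two:
$$\min\big\{R[A]\,(1+1/n)^{-g_A(S)}\ \big|\ A\text{ is a context},\ a\subseteq A\subseteq a\cup S\big\}.\tag{1}$$

The algorithm maintains a closed set $S$ of operators already bought. The *price* of $f_i$ is
$$\max\{B/n,\ c_i\lambda_{a_i}(S)\}.$$
Prices are defined for all operators, bought or not, and they never increase as $S$ grows. A *bundle* is a set $X$ disjoint from $S$ such that $S\cup X$ is closed. Its price is the sum of the prices of its members. To *buy* $X$ is to pay this price and add $X$ to $S$.

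**Lemma 3.2.** *Given purchases that take $S$ from $\emptyset$ to $\mathcal F$, one can build a feasible plan whose cost is at most the total price paid, in time polynomial in $2^p$ and $L$.*

**Proof.** List the operators in order of purchase, respecting $\prec$ within each bundle. Let $Q_i$ be the set listed before $f_i$. Among the closed sets $T$ with $M_i\subseteq T\subseteq Q_i$, let $T_i$ minimize $R[T]$, with ties broken toward larger cardinality.

For every context $A$ with $a_i\subseteq A\subseteq Q_i$, the set $A\cup(Q_i\cap F_A)$ is a candidate, by transitivity of $\prec$. Moreover, $T_i$ has this form with $A=T_i\cap\Pi$, so it can be found by enumeration. If $f_i$ was bought in state $S$, then $a_i\cup S\subseteq Q_i$. Hence $R[T_i]\le\lambda_{a_i}(S)$.

Place an edge from every member of $T_i$ to $f_i$. It remains to show that $P_i(\mathcal H)=T_i$, i.e., that $f_j\in T_i$ implies $T_j\subseteq T_i$. We use the exchange from [2, Claim 3.5]. The set $T_i\cap T_j$ is a candidate for $f_j$, so
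$$R[T_i\cup T_j]=R[T_i]\cdot\frac{R[T_j]}{R[T_i\cap T_j]}\le R[T_i].$$
Since $T_i\cup T_j$ is a candidate for $f_i$, the tie-breaking rule gives $T_j\subseteq T_i$. □

### 3.2 Special Case: A Single Purchase

We first consider how to reach a given gain in one context while prices are held fixed.

**Lemma 3.3.** *There is a polynomial-time procedure $\mathit{Cover}(A,\gamma,\beta,V)$ with the following guarantee, for some $\alpha=O(\alpha_0(n)\log^2L)$. Let $V$ be a set of operators, each of price at most $3B$. The procedure either fails or returns a bundle $Y\subseteq V$ with $g_A(Y)\ge\gamma$ and price at most $\alpha\beta$. It does not fail if some bundle $X\subseteq V$ has $g_A(X)\ge\gamma$ and price at most $\beta$.*

**Proof.** Round $\gamma$ up to an integer. Call $f_i\in F_A\setminus S$ *eligible* if $w_i>0$ and the bundle $X_i=(\{f_i\}\cup M_i)\setminus S$ lies in $V$. Group the eligible operators into $O(\log L)$ buckets by $\lfloor\log w_i\rfloor$. Represent each operator in $V$ of price $\pi$ by $\lceil n\pi/B\rceil\le3n$ elements. Since $\pi\ge B/n$, the size of a union of sets $X_i$ then measures its price, in units of $B/n$, within a factor of 2.

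Start with $Y=\emptyset$. In each iteration, run minimum $k$-union for every bucket and every $k$, on the sets $X_i$ of that bucket with $f_i\notin Y$. Among the resulting unions of price at most $2\alpha_0(n)\beta$, add to $Y$ the one that increases $g_A(Y)$ most.

Suppose $X$ exists and $\delta=\gamma-g_A(Y)>0$. Then $X\setminus Y$ has gain $\Omega(\delta/\log L)$ in some bucket, say from $k$ operators. The run for this bucket and this $k$ meets the price bound and obtains at least half of that gain. Thus $O(\log^2L)$ iterations suffice. The procedure fails if it has not reached $\gamma$ by then. □

If the algorithm for minimum $k$-union is randomized, we repeat it enough times that all calls succeed except with probability $1/n$. By Lemma 2.3, this exception adds $O(\mathrm{OPT})$ to the expected cost, and we ignore it below.

### 3.3 General Case

It is natural to keep buying whichever bundle offers gain most cheaply. The difficulty is that gain in one context need not lower prices in another. The optimal plan may pay once for an expensive operator, and use the resulting lead to obtain a long series of filters almost for free. An algorithm without that lead pays for each filter in the series, although each payment looks like a bargain when it is made. We avoid this by preferring operators that have been affordable for the longest time.

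Let $J=\lceil1/\epsilon\rceil$. A *budget* is a number of the form $2^jB/n$ in $[B/n,6B]$. A *move* is a triple $(A,\gamma,\beta)$, where $A$ is a context, $\gamma$ is a power of two between $4^{-J}$ and $\sum_i|w_i|$, and $\beta$ is a budget. There are $O(2^p\log^2L)$ moves.

Let $S_t$ be the value of $S$ at the start of round $t$, and let $V_t$ be the set of operators whose price is then at most $3B$. Note that $V_1\subseteq V_2\subseteq\cdots$. The algorithm appears in Figure 1. Every purchase is nonempty, so there are at most $n$ rounds.

> Algorithm ***OldestFirst***
> 1. $S\leftarrow\emptyset$
> 2. for rounds $t=1,2,\dots$ while $S\ne\mathcal F$
> 3. &emsp;if $\mathcal F\setminus S$, or $(\{f_i\}\cup M_i)\setminus S$ for some $f_i\in\Pi\setminus S$, has price at most $3B$
> 4. &emsp;&emsp;buy that bundle
> 5. &emsp;else
> 6. &emsp;&emsp;for each move $(A,\gamma,\beta)$
> 7. &emsp;&emsp;&emsp;run $\mathit{Cover}(A,\gamma,\beta,V_s)$ for $s=1,\dots,t$; keep the first bundle returned
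> 8. &emsp;&emsp;pick a move that has a bundle, with probability proportional to $1/\beta$
> 9. &emsp;&emsp;buy its bundle

**Figure 1: Algorithm for the Sum Cost Metric**

### 3.4 Analysis of the Algorithm

Line 4 is executed at most $p+1$ times, at a total price of at most $3(p+1)B$. We call the other rounds *random*. In each random round we identify one move whose budget can be charged to the optimum.

Fix an optimal plan $\mathcal H^*$ and a topological order of it. Let $x_i$ be the cost incurred by $f_i$ in $\mathcal H^*$. Put $y_i=2x_i+B/n$ and $y(X)=\sum_{f_i\in X}y_i$, so that $y(\mathcal F)\le3B$.

**Lemma 3.4.** *In every random round $t$, there are a prefix $O_t$ of the optimal order and a context $A$ such that:*

*(i) every $f_i\in O_t$ has price at most $y_i$;*

*(ii) $g_A(O_t\setminus S_t)>g_A(S_t\setminus O_t)$.*

**Proof.** Let $O'$ be the longest prefix such that $O'\cap\Pi\subseteq S_t$ and $g_A(O')\le g_A(S_t)$ for all contexts $A$. Let $O_t$ consist of $O'$ and the next operator, if there is one.

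For $f_i\in O_t$ we have $P_i(\mathcal H^*)\subseteq O'$. The context $A=P_i(\mathcal H^*)\cap\Pi$ is therefore allowed in (1), and
$$x_i=c_iR[A](1+1/n)^{-g_A(P_i(\mathcal H^*))}\ge c_iR[A](1+1/n)^{-g_A(S_t)}.$$
This proves (i).

If $O'=\mathcal F$, or if the next operator lies in $\Pi\setminus S_t$, then (i) shows that the test in Line 3 succeeds. Neither happens in a random round. So the maximality of $O'$ gives $g_A(O_t)>g_A(S_t)$ for some $A$, which is (ii). □

Let $\rho=(3n)^{1/J}$. We will twice use the following observation. If a function $\psi$ takes values in $[B/n,3B]$ on $(0,\gamma_0]$, then
$$\psi(\gamma)\le\rho\,\psi(\gamma/2)\quad\text{for some }\gamma\in\{\gamma_0,\gamma_0/2,\dots,\gamma_0/2^{J-1}\}.\tag{2}$$
Otherwise $\psi(\gamma_0)>\rho^JB/n=3B$.

**Classes.** Consider a random round $t$, with $O_t$ and $A$ from Lemma 3.4. The set $O_t\setminus S_t$ is a bundle of price at most $3B$. Let $d\ge1$ be the power of two with
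$$d\le g_A(O_t\setminus S_t)<2d.$$
For $0<\gamma\le d$, let $\nu_t(\gamma)$ be the least price of a bundle $X\subseteq O_t\setminus S_t$ with $g_A(X)\ge\gamma$. Apply (2) to $\nu_t$ with $\gamma_0=d$ to obtain $\gamma$, and let $\beta$ be $\nu_t(\gamma)$ rounded up to a budget. Then
$$\beta\le2\rho\,\nu_t(\gamma/2).\tag{3}$$
The *class* of the round is $(A,d,\gamma,\beta)$. There are $O(2^p\log^2L)$ classes.

**Phases.** We divide the rounds of each class into phases. The first round $t_0$ of the class that is not yet in a phase starts a new one. Let $X$ be a bundle attaining $\nu_{t_0}(\gamma)$. The phase consists of all rounds $t\ge t_0$ of the class for which $g_A(X\setminus S_t)\ge\gamma/2$.

**Good rounds.** For a round $t$ in this phase and $0<\gamma'\le\gamma/2$, let $\mu_t(\gamma')$ be the least price in round $t$ of a bundle $Y\subseteq V_{t_0}$ with $g_A(Y)\ge\gamma'$. The bundle $X\setminus S_t$ qualifies, so $\mu_t(\gamma')\le\min\{\beta,3B\}$. Apply (2) to $\mu_t$ with $\gamma_0=\gamma/2$ to obtain $\gamma_t$, and let $\beta_t$ be $\mu_t(\gamma_t)$ rounded up to a budget. Then
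$$\gamma_t/2\ge d/4^J,\qquad\beta_t\le\beta,\qquad\beta_t\le2\rho\,\mu_t(\gamma_t/2).\tag{4}$$

With ties broken by a fixed rule, the move $(A,\gamma_t,\beta_t)$ depends only on the history before the random choice in round $t$. By Lemma 3.3, Line 7 finds a bundle for this move at some $s\le t_0$. That bundle therefore lies in $V_{t_0}$. We call round $t$ *good* if Line 8 picks this move.

**Lemma 3.5.** *In every execution, the sum of $\beta_t$ over the good rounds is $O(4^p\rho B\log^3L)$.*

**Proof.** We first bound the total budget of the phases.

**Claim 3.6.** *The sum of $\beta$ over the phases of one class is $O(\rho B)$.*

**Proof.** Suppose a phase starts at $t_0$ with bundle $X$, and the next phase of the class starts at $t_1$. Then $g_A(X\cap S_{t_1})>\gamma/2$. The set $X\cap S_{t_1}$ was a bundle in round $t_0$, and it lies in $O_{t_0}\setminus S_{t_0}$. Lemma 3.4(i) and (3) give
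$$y(S_{t_1}\setminus S_{t_0})\ge\nu_{t_0}(\gamma/2)\ge\beta/(2\rho).$$
The sets $S_{t_1}\setminus S_{t_0}$ are disjoint for different phases of the class. So all phases but the last contribute at most $6\rho B$, and the last contributes at most $6B$. □

Now fix a phase starting at $t_0$. Every change of $\lambda_a$ divides it by at least two. After $\lceil\log3n\rceil$ further changes, all operators of type $a$ in $V_{t_0}$ have reached the price $B/n$. Hence the phase splits into $O(2^p\log n)$ *stretches*, within each of which all prices in $V_{t_0}$ are constant.

Fix a stretch that contains a good round, and let $u$ be its last good round. For each earlier good round $t$ of the stretch, let $Y_t$ be the bundle bought. These bundles are disjoint subsets of $S_u$, so Lemma 3.4(ii) gives
$$\sum_t g_A(Y_t\setminus O_u)\le g_A(S_u\setminus O_u)<2d.$$
By (4), at most $2\cdot4^J$ of these rounds have $g_A(Y_t\setminus O_u)>\gamma_t/2$. Call those rounds, and round $u$, *exceptional*.

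In any other good round $t$ of the stretch, $g_A(Y_t\cap O_u)\ge\gamma_t/2$. Since $O_u$ is closed, $Y_t\cap O_u$ was a bundle in round $t$. It lies in $V_{t_0}$, so its members have the same prices in rounds $t$ and $u$. By Lemma 3.4(i) for round $u$, its price was at most $y(Y_t)$. Therefore
$$\beta_t\le2\rho\,\mu_t(\gamma_t/2)\le2\rho\,y(Y_t).$$
All bundles bought are disjoint, so these rounds contribute at most $6\rho B$ over the whole execution.

Each phase has $O(2^p\log n)$ exceptional rounds, each with $\beta_t\le\beta$. By Claim 3.6 and the number of classes, the exceptional rounds contribute $O(2^p\log n)\cdot O(\rho B)\cdot O(2^p\log^2L)$. □

**Proof of Theorem 3.1.** Condition on the history before a random round $t$. Let $\Sigma$ be the sum of $1/\beta$ over the moves that have a bundle. Each such move contributes at most $\alpha/\Sigma$ to the expected payment, while
$$\mathbb E\big[\beta_t\cdot\mathbf 1[t\text{ is good}]\big]=1/\Sigma.$$
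The expected payment is thus at most $O(\alpha2^p\log^2L)$ times this expectation. Summing over the rounds and using Lemma 3.5, the expected total payment is $O(8^p\alpha_0(n)\rho B\log^7L)$. Since $\rho=O(n^\epsilon)$, Lemma 3.2 completes the proof. □

### 3.5 The Dependence on Minimum k-Union

The reduction in [2, Theorem 4.7] adapts to show that minimum $k$-union cannot be avoided.

**Lemma 3.7.** *A polynomial-time $r(n)$-approximation for queries with $p=0$, where $r$ is nondecreasing, gives an $O(r(N)\log^2N)$-approximation for minimum $k$-union with $N$ sets and elements in total.*

**Proof.** Let $U\ge1$ be the optimal union size. Make each element an operator of cost 1 and selectivity 1. Make each set an operator of cost 0 that requires its elements, with a rational selectivity in $[N^{-2/k},N^{-1/k}]$. Then $\mathrm{OPT}\le U+1$.

Take a topological order of the returned plan, and let $k'=\lceil k/\log N\rceil$. Every element before the $k'$th set incurs at least $1/4$. So the first $k'$ sets have a union of size $O(r(N)U)$. Remove them and repeat with $k-k'$. There are $O(\log^2N)$ repetitions. □

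In particular, lowering the exponent $1/4$ in Theorem 3.1 would improve on [4] for set systems with no more elements than sets.

## 4. HARDNESS OF APPROXIMATION

The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3SAT on $m$ variables cannot be solved in time $O(2^{\delta m})$.

**Theorem 4.1.** *Fix $\epsilon>0$.*

*(a) It is NP-hard to approximate the problem of Definition 2.2 within $n^{1-\epsilon}$, even when $p\le n^\epsilon$.*

*(b) Assume ETH. For every $c$ there is a constant $K_c$ such that no algorithm with running time $O(L^c)$ achieves ratio $n^{1-\epsilon}$ on queries with $p\le K_c\log n$ and $L\le n^{K_c}$. Hence, for any $\phi(n)\to\infty$, no polynomial-time algorithm achieves this ratio on queries with $p\le\phi(n)\log n$.*

The reductions are deterministic. They also rule out randomized algorithms under the randomized forms of the two assumptions. We reduce from Subset Sum, through an intermediate object that operators can simulate.

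### 4.1 Simulating Tests by Operators

**Definition 4.2. (Test).** *A test is a directed acyclic multigraph with distinct start and target nodes, in which no arc enters the start and every arc is labeled by a set. Given a set $U$, a path from the start is open if all its labels are subsets of $U$. Nodes on open paths are reached, and arcs on open paths are live. The set $U$ passes the test if the target is reached. It fails cleanly if the target is not reached and no two live arcs have the same head.* □

In a test with only two nodes, every failure is clean.

**Definition 4.3. (Network).** *A network of depth $D$ has variables at level 0 and tests at levels $1,\dots,D$. Labels are sets of variables and tests from lower levels. One test is the output. The size of the network is its total number of variables, nodes, and arcs. Its width is the largest number of nodes in a test.*

*Let $U$ be a set of variables and tests that contains the output. It is a certificate if it passes every test in $U$. It is a weak certificate if it does not cleanly fail any test in $U$. Its weight is the number of variables it contains.* □

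**Lemma 4.4.** *From a network of size $z$, depth $D$, and width $\omega$, one can construct in time $z^{O(D)}$ a query with $p\le D(\omega+2\lceil\log z\rceil)$ and $n\le z+p+1$ such that:*

*(i) if there is a certificate of weight $k$, then $\mathrm{OPT}\le k+1$;*

*(ii) if every weak certificate has weight at least $K$, then in every feasible plan either $K$ operators incur at least 1 each, or some operator incurs at least $z$.*

**Proof.** Let $a=\lceil\log z\rceil$ and $W_j=(24z^2)^j$. Give the tests distinct $a$-bit names, and number the nodes of each test with distinct numbers from $1,\dots,\omega$.

Each level $j\ge1$ has the following proliferative operators, shared by all its tests. They have cost 0 and no prerequisites.

- There are $2a$ *locks* of selectivity $2^{zW_j}$, one for each bit position and bit value. The name of a test selects $a$ of them, which we call its locks.
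- There are $\omega$ *node operators* of selectivity $2^{W_j}$, one for each node number.

The remaining operators are as follows. The order $\prec$ is the transitive closure of the stated requirements.

- Each variable has an operator of cost 1 and selectivity 1, which *represents* it.
- Each non-start node $v$ of a level-$j$ test $T$ has a *gate* $(T,v)$ of cost $2^{-(az+1/2)W_j}$ and selectivity 1. It requires the locks of $T$ and the node operator of $v$. The gate of the target *represents* $T$.
- Each arc $(u,v)$ of $T$ has an operator of cost 0 and selectivity $2^{-W_j}$. It requires the locks of $T$, the node operator of $v$, and the representatives of all members of its label. Unless $u$ is the start, it also requires the gate $(T,u)$.
- A final operator $f^*$ has cost 0 and selectivity $2^{-W_{D+1}}$. It requires the representative of the output.

We use two estimates. First, for $j\le D+1$, the proliferative operators at levels below $j$ have combined selectivity at most $2^{W_j/4}$, because
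$$\sum_{1\le j'<j}(2az+\omega)W_{j'}\le6z^2W_{j-1}=W_j/4.$$
Second, in any closed set, the operators of each level have combined selectivity at least 1. Indeed, any arc brings a lock with it, and one lock offsets all arcs of its level.

*Proof of (i).* Choose an open path to the target in each test of the certificate. Call the following operators *used*: the variables of the certificate, the gates and arcs of these paths, their locks and node operators, and $f^*$. The used operators form a closed set. Connect them according to $\prec$, and add an edge from each used arc to the gate of its head. After all of them, place the unused operators in a feasible linear order.

Each used variable incurs 1. At its own level $j$, a used gate is preceded by exactly $a$ locks and by equally many arcs and node operators. It therefore incurs at most $2^{-W_j/2+W_j/4}\le1/z$. An unused operator comes after $f^*$, so it incurs at most $2^{-3W_{D+1}/4}\le1/z$. At most $z$ operators have nonzero cost, so the total is at most $k+1$.

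*Proof of (ii).* Fix a feasible plan. Let $P^*$ be the set of predecessors of $f^*$, and let $U$ be the set of variables and tests represented in $P^*$. No member of $P^*$ is preceded by $f^*$. By the second estimate, every variable in $U$ incurs at least 1. If $U$ is a weak certificate, we are done.

Otherwise $U$ cleanly fails some test $T\in U$, say at level $j$. The gate of its target lies in $P^*$. In a topological order of the plan, take the first gate $(T,v)\in P^*$ whose node $v$ is not reached, and let $P$ be its set of predecessors. We claim that the level-$j$ operators in $P$ have combined selectivity at least $2^{(az+1)W_j}$. There are two cases.

1. $P$ contains more than $a$ locks of level $j$. An extra lock offsets all arcs of the level. The locks of $T$ and the node operator of $v$ then give the bound.
2. The only level-$j$ locks in $P$ are those of $T$. Then every level-$j$ arc in $P$ belongs to $T$. Its label lies in $U$, and its tail is reached by the choice of $v$, so it is live. The heads of these arcs are therefore distinct and different from $v$. The node operators of these heads and of $v$ all lie in $P$. So $P$ has more node operators than arcs at level $j$, which gives the bound.

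The other levels contribute factors of at least 1. Hence the gate incurs at least $2^{W_j/2}\ge z$. □

### 4.2 Tests for Subset Sum

We use the following result of Guruswami, Umans, and Vadhan.

**Theorem 4.5.** ([9, Theorem 3.3]). *Identify $\mathbb F_q^m$ with the polynomials of degree less than $m$, and let $E$ be an irreducible polynomial of degree $m$ over $\mathbb F_q$. For positive integers $h,d$ and $r\in\mathbb F_q$, put*
$$H_r(x)=\Big(x(r),\ (x^h\bmod E)(r),\ \dots,\ (x^{h^{d-1}}\bmod E)(r)\Big)\in\mathbb F_q^d.$$
*Every set $X$ of at most $h^d$ polynomials satisfies*
$$\big|\{(r,H_r(x))\mid x\in X,\ r\in\mathbb F_q\}\big|\ge\big(q-(m-1)(h-1)d\big)|X|.$$

When $q$ and $h$ are powers of two, $H_r(x+x')=H_r(x)+H_r(x')$, as observed in [3]. In characteristic two, a suitable $E$ can be found in deterministic polynomial time [15].

Consider a Subset Sum instance with $m$ items and encoding length $\ell\ge m$. Fix a constant $d\ge5$. Split the items into $C\le m$ blocks of size at most $\lceil m/C\rceil$. Let $b$ be the least power of two that is at least $2^{\lceil m/C\rceil}$, $d\ell$, and $2^{d}$. Put
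$$q=b^d,\qquad h=b^{d-2},\qquad Z=\mathbb F_q\times\mathbb F_q^d,$$
so that $|Z|=b^{d(d+1)}$.

**Lemma 4.6.** *In time $b^{O(1)}$, with an exponent depending only on $d$, one can construct a family of tests with labels contained in $Z$ and paths of length at most $C+1$ such that:*

*(i) if the instance has a solution, some $U\subseteq Z$ with $|U|\le b^{d+1}$ passes every test;*

*(ii) otherwise, every $U\subseteq Z$ with $|U|\le h^d$ cleanly fails some test.*

**Proof.** Assign distinct primes $\pi_r\le q^2$ to the elements $r\in\mathbb F_q$. Let $\tau=2d^2$. There is one test for each tuple $(r_1,\dots,r_\tau)\in\mathbb F_q^\tau$. The *fingerprint* of $x\in\{0,1\}^m$ lists, for each $j\le\tau$, the value $H_{r_j}(x)$ and the sum of the items selected by $x$ modulo $\pi_{r_j}$. Fingerprints add when the supports are disjoint.

The test has layers $0,\dots,C$. Layer 0 consists of the start, which has fingerprint zero. Every other layer has a node for each element of $\prod_j(\mathbb F_q^d\times\mathbb Z_{\pi_{r_j}})$. Each node in layer $i-1$ has one outgoing arc for each subset of block $i$, which adds the fingerprint of that subset. If the head of this arc has $H$-values $\eta_1,\dots,\eta_\tau$, its label is $\{(r_j,\eta_j)\mid j\le\tau\}$. Finally, a node in layer $C$ has an arc with empty label to the target if all its residues agree with the required sum. The total size is $b^{O(1)}$.

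*Proof of (i).* Let $x^i$ be the restriction of a solution to the first $i$ blocks. The set $U=\{(r,H_r(x^i))\mid r\in\mathbb F_q,\ 1\le i\le C\}$ passes every test, and $|U|\le Cq\le b^{d+1}$.

*Proof of (ii).* Since $md\le b$, the expansion factor in Theorem 4.5 is at least $(1-1/b)q$. Call $x\in\{0,1\}^m$ *heavy* if $(r,H_r(x))\in U$ for at least $2q/b$ values of $r$. If there were $h^d$ heavy vectors, we would have
$$(1-1/b)\,qh^d\le|U|+(1-2/b)\,qh^d,$$
and so $|U|>h^d$. Hence there are fewer than $h^d$ heavy vectors. Applied to a set of size two, Theorem 4.5 also shows that distinct vectors agree under $H_r$ for at most $2q/b$ values of $r$.

Choose a test uniformly at random, and consider three kinds of events.

1. A non-heavy vector $x$, obtained from the zero vector or a heavy vector by adding items of one block, has $(r_j,H_{r_j}(x))\in U$ for all $j$. There are at most $h^dCb\le h^{2d}$ such vectors.
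2. Two distinct heavy vectors have the same fingerprint. There are at most $h^{2d}$ pairs.
3. All residues of a heavy vector agree with the required sum. There are at most $h^d$ heavy vectors.

Each individual event has probability at most $(2/b)^\tau$. For the third kind, this holds because the difference between the two sums is nonzero and has at most $b$ prime divisors. The probability that any event occurs is thus at most
$$3h^{2d}(2/b)^\tau=3\cdot2^{2d^2}b^{-4d}<1.$$

Fix a test for which none occurs. A path from the start to layer $i$ spells a subset of the first $i$ blocks, and different paths spell different subsets. By induction on $i\ge1$, the absence of events of the first kind implies that every open path spells a heavy vector. By the second kind, two different open paths cannot end at the same node of a layer. By the third kind, no open path continues to the target. So $U$ fails this test cleanly. □

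### 4.3 Proof of the Lower Bounds

We first amplify the gap so that it is large compared with the size of the whole network. Take a complete $|Z|$-ary tree of constant height $e$, with the children of each vertex indexed by $Z$. The leaves are variables. Each internal vertex receives a copy of every test from Lemma 4.6, with members of $Z$ replaced by the corresponding children. The vertex itself is a test with a single arc, whose label is the set of these copies. The root is the output.

This network has depth $2e$, width $b^{O(1)}$, and size at most $|Z|^e\,b^{O(1)}$, where the hidden exponents depend only on $d$.

If the instance has a solution, applying Lemma 4.6(i) from the root downward gives a certificate of weight at most
$$k=b^{(d+1)e}.$$
Suppose there is no solution. A weak certificate that contains an internal vertex contains all its test copies. By Lemma 4.6(ii), it then contains more than $h^d$ of its children. So every weak certificate has weight at least
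$$K=b^{d(d-2)e}.$$

**Proof of Theorem 4.1(a).** Take $C=m$, so that $b$ is polynomial in $\ell$, and apply Lemma 4.4. The depth is constant, so the reduction takes polynomial time. The number of operators satisfies
$$b^{d(d+1)e}\le n\le b^{d(d+1)e+O(1)}.\tag{5}$$
Choose $d$ large in terms of $\epsilon$, and then $e$ large in terms of $d$ and $\epsilon$. For all large instances,
$$k+1<n^{\epsilon/2}\qquad\text{and}\qquad K\ge n^{1-\epsilon/2}.\tag{6}$$
Moreover $p\le n^\epsilon$, since the width does not depend on $e$.

If the instance has a solution, then $\mathrm{OPT}\le k+1$. Otherwise $\mathrm{OPT}\ge K$, since $K\le z$. By (6), an $n^{1-\epsilon}$-approximation distinguishes the two cases. □

**Proof of Theorem 4.1(b).** We reduce the width to two by repeated squaring. Replace each test copy by two-node tests $[u,v,i]$, one for each ordered pair of its nodes and each $0\le i\le I=\lceil\log(C+1)\rceil$.

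- The arcs of $[u,v,0]$ carry the labels of the arcs from $u$ to $v$. If $u=v$, there is one arc, with empty label.
- For $i\ge1$, the test $[u,v,i]$ has one arc for each node $w$, labeled $\{[u,w,i-1],[w,v,i-1]\}$.

The test $[\text{start},\text{target},I]$ takes the place of the copy. Every failure is now clean, so a weak certificate that contains this test passes the original copy. Conversely, a certificate of the old network extends to the new one without additional variables. The bounds $k$ and $K$ are therefore unchanged.

Each copy grows polynomially, with an exponent independent of $C$. So (5) and (6) hold for some $d$ and $e$ that depend only on $\epsilon$. For $C\ge2$ the depth is $O(\log C)$, and Lemma 4.4 gives
$$p=O(\log C\cdot\log n),\qquad L=n^{O(\log C)}.$$

By the sparsification lemma [10] and the standard reduction from 3SAT, ETH implies that for some $\delta'>0$, Subset Sum with $m$ items of $O(m)$ bits cannot be solved in time $O(2^{\delta'm})$. For such instances, constant $C$, and large $m$, we have $b=2^{\lceil m/C\rceil}$ and $n=2^{O(m/C)}$. An $O(L^c)$-time algorithm with ratio $n^{1-\epsilon}$ would then decide Subset Sum in time $2^{O(cm\log C/C)}$. This contradicts ETH when $C$ is large enough in terms of $c$ and $\epsilon$. □

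The same instances settle the metrics that lie between the sum and the bottleneck.

**Corollary 4.7.** *Fix $1\le\kappa<\infty$ and $\epsilon>0$. Minimizing the $\ell_\kappa$ norm of the incurred costs has a polynomial-time $O(n^{1/\kappa})$-approximation, and it is NP-hard to approximate within $n^{1/\kappa-\epsilon}$.*

**Proof.** The upper bound follows as in Lemma 2.3. In the reduction for Theorem 4.1(a), a solvable instance gives norm at most $k+1$. An unsolvable one gives norm at least $K^{1/\kappa}$, by Lemma 4.4(ii). Now use (6). □

## 5. CONCLUSIONS

We have studied the sum cost metric for pipelined queries with precedence constraints and arbitrary independent selectivities. For general queries, the plan that minimizes the bottleneck cost is an $O(n)$-approximation, and this ratio cannot be improved by a polynomial factor unless $\mathrm P=\mathrm{NP}$. Under the same assumption, the bottleneck metric is the only $\ell_\kappa$ norm that admits a subpolynomial ratio.

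Under ETH, the transition to this behavior occurs at a logarithmic number of proliferative operators. With $o(\log n)$ of them there are only $n^{o(1)}$ contexts, and the problem reduces to minimum $k$-union. With slightly more than logarithmically many, each test in a large network can be given its own context.

Several questions remain. We have not determined the best exponent when $p$ is a fixed multiple of $\log n$. Our lower bounds need proliferative operators, so they do not show that a polynomial factor is NP-hard when $p=0$. It would also be useful to derandomize *OldestFirst* and to extend it to correlated selectivities.

## 6. REFERENCES

[1] M. Alekhnovich, S. Buss, S. Moran, and T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic*, 66(1):171–191, 2001.

[2] J. Burge, K. Munagala, and U. Srivastava. Ordering pipelined query operators with precedence constraints. Technical report, Stanford University, 2005.

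[3] M. Cheraghchi. *Applications of Derandomization Theory in Coding*. PhD thesis, EPFL, 2010.

[4] E. Chlamtáč, M. Dinitz, and Y. Makarychev. Minimizing the union: Tight approximations for small set bipartite vertex expansion. In *Proc. of SODA*, 2017.

[5] E. Chlamtáč, Y. Makarychev, and A. Vakilian. Approximating red-blue set cover and minimum monotone satisfying assignment. In *Proc. of APPROX/RANDOM*, 2023.

[6] A. Deshpande and L. Hellerstein. Parallel pipelined filter ordering with precedence constraints. *ACM Trans. on Algorithms*, 8(4), 2012.

[7] I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 89(5):247–254, 2004.

[8] V. Guruswami, B. Lin, X. Ren, and X. Zheng. On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852, 2026.

[9] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.

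[10] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[11] R. Karp and M. Rabin. Efficient randomized pattern-matching algorithms. *IBM Journal of Research and Development*, 31(2):249–260, 1987.

[12] G. Kougka and A. Gounaris. Cost optimization of data flows based on task re-ordering. arXiv:1507.08492, 2015.

[13] D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, 79(1):144–151, 2013.

[14] P. Raghavan and M. Snir. Memory versus randomization in on-line algorithms. *IBM Journal of Research and Development*, 38(6), 1994.

[15] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54(189):435–447, 1990.

[16] U. Srivastava, K. Munagala, J. Widom, and R. Motwani. Query optimization over web services. In *Proc. of VLDB*, 2006.

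[17] M. Szyfelbein and D. Dereniowski. Precedence-constrained decision trees and coverings. arXiv:2602.21312, 2026.

[18] A. Ta-Shma, C. Umans, and D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors. *Combinatorica*, 27(2):213–240, 2007.

[19] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proc. of FOCS*, 1999.
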